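# Safety Synthesis from $m$ Black Boxes: Near-Tight Bounds for Deterministic Learners

Claude

*Autonomous unpublished manuscript*

> **Abstract.** We study the problem of learning a transducer contained in the union of $m\ge2$ unknown transducers with at most $n_1\ge\dots\ge n_m$ states, using symbolic membership and conjecture queries. For fixed $m$ and alphabets, and known size bounds, we give a deterministic learner that asks $\tilde O(n_1^2n_2\cdots n_{m-1})$ queries and uses conjectures with $O(n_1\cdots n_m)$ states. Its computation time is unrestricted. We prove, without complexity assumptions, that both bounds are optimal up to factors polylogarithmic in $n_1$ among deterministic learners that keep both quantities polynomial, provided $n_m\ge\log^4 n_1$. When all sizes equal $n$, lowering either quantity to $n^{m-\varepsilon}$ raises the other to $2^{n^{\Omega(1)}}$. The lower bounds hold over binary alphabets, for targets in which no two implementations conflict.

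## 1 Introduction

Reactive synthesis starts from a specification, but often the only description of acceptable behavior is a collection of existing systems. Bloem, Chockler, Ebrahimi, Fisman and Riener [5] proposed a learning model for this situation. The learner queries an unknown safety language $U$ and must find some transducer whose behaviors lie in $U$. Their motivating example is an environment that may be any one of several black boxes, where executions cannot be traced to the box that produced them.

For a single box, their algorithm is polynomial in the size of the box. In general, they state a bound polynomial in the *rank* of $U$, its *incompatibility measure*, and the counterexample length. For $m$ boxes of size $n$, the rank can be of order $n^m$, although each box is itself a solution with $n$ states. They point out that a solution may be much smaller than the rank. This suggests replacing the rank by the size of the boxes, at least when the boxes do not conflict.

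We show that this is impossible, and we determine how much can be saved. For boxes with at most $n_1\ge\dots\ge n_m$ states, where $m\ge2$, put
$$P=n_1n_2\cdots n_m,\qquad D=P\cdot n_1/n_m .$$
Fix $m$ and binary alphabets, and assume $n_m\ge\log^4n_1$. Consider deterministic learners that ask polynomially many queries with conjectures of polynomial size. Up to factors polylogarithmic in $n_1$,

- the optimal number of queries is $D$, and
- the optimal size of the largest conjecture is $P$.

One learner attains both bounds. In the number of queries, the largest box counts twice and the smallest does not count at all. The lower bounds hold for targets of incompatibility 1, so the product is unavoidable even in the absence of conflicts.

If outputs are labeled by the box that produced them, the boxes can be learned separately, as in Moerman's work on product automata [15]. Without labels, one can learn the whole union as a nondeterministic machine [10]. The usual quadratic query bound [16] then gives about $n^{2m}$ queries, compared with our $\tilde O(n^m)$.

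Kruger, Garhewal and Vaandrager [11] give lower bounds for learning a single automaton. Caulfield and Seshia [6] give bounds exponential in the number of components for cross-products of concepts. In their setting, membership queries and one positive example remove the blow-up. Angluin and Kharitonov [4] show, under cryptographic assumptions, that unions of automata are hard to predict with membership queries. These results concern learning the entire target, whereas our learner may return any contained transducer. Our hard instances can also be read as separation problems with "don't care" answers; see [13] for that model.

We build on several known techniques. The learner follows the halving method [2, 14] and its extension to membership queries [7, 8], and the analysis uses discrimination trees [9]. The new step bounds the depth of such a tree by polynomials that each omit one box from every monomial. The lower bounds combine Angluin's approximate fingerprints [3], which she used for automata with equivalence queries alone, with randomized equality testing [12]. The idea of disabling membership queries by having the components check the input appears in [4].

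**An illustrative example.** The input is $xyz$, where $x,y,z\in\mathbb F_2^k$ and $z\neq0$. The required final output is 0 if $y=x$ and 1 if $y=x+z$. Otherwise both outputs are allowed. A correct transducer must remember $x$, so it needs $2^k$ states.

Two much smaller boxes can imitate this specification. One guesses the answer from a secret parity of $x+y$. The other computes the same guess and checks it with a secret hash. It repeats the guess if the check succeeds and contradicts it otherwise. On unconstrained inputs the boxes usually disagree, so their union shows $\{0,1\}$ and hides the guess. Repeating the block $xyz$ makes the guess reliable on constrained inputs. Each further checking box reduces the chance of a leak by a factor close to its size.

**Outline.** Section 2 fixes the model. Section 3 presents the learner and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 discusses what remains open. Routine proofs are in Appendix A.

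## 2 Definitions and Notations

We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$. The input and output alphabets are $\Sigma$ and $\Gamma$, and $\Gamma$ is linearly ordered. A *bi-word* is a finite word over $\Sigma\times\Gamma$.

### Transducers and Targets

A *concrete transducer* $T$ is a complete deterministic automaton over $\Sigma$ with states labeled by $\Gamma$. After each input letter it emits the label of the state it enters. The set of bi-words it generates is $\llbracket T\rrbracket$. A *symbolic transducer* has nonempty sets of successors and of labels instead. Choosing one element from each set gives a concrete transducer with the same states that generates a subset of its bi-words.

Throughout, $m\ge2$ and $n_1\ge\dots\ge n_m$. A *tuple* $\mathcal T=(T_1,\dots,T_m)$ consists of concrete transducers, where $T_i$ has at most $n_i$ states. The *targets* are the languages
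$$U_{\mathcal T}=\llbracket T_1\rrbracket\cup\dots\cup\llbracket T_m\rrbracket .$$
Thus we identify a safety language with its set of finite prefixes.

### Queries and Learners

A teacher for $U$ answers the two queries of [5].

- A *symbolic membership query* (SMQ) specifies inputs $\sigma_1,\dots,\sigma_{l+1}$ and nonempty sets $\theta_1,\dots,\theta_l\subseteq\Gamma$. The answer is the set of $\gamma$ such that $(\sigma_1,\gamma_1)\cdots(\sigma_l,\gamma_l)(\sigma_{l+1},\gamma)\in U$ for all choices $\gamma_j\in\theta_j$. An empty answer comes with a bi-word of this form that is outside $U$.
- A *symbolic conjecture query* (SCQ) specifies a symbolic transducer $S$. It is accepted if $\llbracket S\rrbracket\subseteq U$. Otherwise the teacher returns a counterexample in $\llbracket S\rrbracket\setminus U$.

The learner knows the alphabets and $n_1,\dots,n_m$. A run is *$(Q,s)$-successful* if one of its first $Q$ queries is an accepted conjecture, and all conjectures up to and including that one have at most $s$ states. A *$(Q,s)$-learner* is a deterministic learner whose run is $(Q,s)$-successful for every target and every teacher.

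### Rank and Incompatibility

We use the two measures of [5] only for comparison. Input words $v,v'$ are related if all bi-words of $U$ with input $v$ or $v'$ have the same continuations in $U$. For our hard targets this is an equivalence relation, and the *rank* is its number of classes.

Two transducers contained in $U$ *conflict* if, on some input word, the SMQ formed from the position-wise unions of their outputs has an empty answer. The *incompatibility* of $U$ is the largest number of pairwise conflicting transducers it contains.

## 3 The Learning Algorithm

### 3.1 Setting and Data Structures

Let $V_0$ be the set of tuples in which $T_i$ has state set $[n_i]$ and initial state 1. Since smaller transducers can be padded, $V_0$ represents every target. Put
$$N=\prod_{i=1}^m(n_i+1),\qquad R=\frac{mN}{n_m+1},\qquad \beta=\frac1{4R}.$$

The learner maintains the set $V\subseteq V_0$ of remaining candidates. It needs only SMQs with singleton sets $\theta_j$. Such a query is a pair $(u,\sigma)$, and its answer for the tuple $\mathcal T$ is
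$$A_{\mathcal T}(u,\sigma)=\{\gamma: u(\sigma,\gamma)\in U_{\mathcal T}\}.$$

**Configurations.** The *configuration* $\kappa_{\mathcal T}(u)$ has $m$ coordinates. Coordinate $i$ is the state reached by $T_i$ if $T_i$ generates $u$, and is $\bot$ otherwise. There are at most $N$ configurations. For a given $w$, coordinate $i$ determines whether $T_i$ generates $uw$.

**The majority table.** We call $V$ *settled* if, for every $(u,\sigma)$, more than $(1-\beta)|V|$ of its tuples give the same answer. Denote this answer by $A(u,\sigma)$. Let $U^*$ be the set of bi-words that belong to $U_{\mathcal T}$ for more than half of the $\mathcal T\in V$.

A *test* is a pair $\tau=(w,\sigma)$, where $w$ is a bi-word. Write $A(u;\tau)=A(uw,\sigma)$, and likewise for $A_{\mathcal T}$. The *row* of $u\in U^*$ is the function $\tau\mapsto A(u;\tau)$.

**Claim 3.1.** *Let $V$ be settled.*

1. *$u\in U^*$ iff $A(u,\sigma)\ne\emptyset$, and $u(\sigma,\gamma)\in U^*$ iff $\gamma\in A(u,\sigma)$.*
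2. *The number $M$ of distinct rows is finite. One can compute a concrete transducer $S_V$ with at most $M|\Gamma|$ states and $\llbracket S_V\rrbracket\subseteq U^*$.*

### 3.2 The Algorithm

**Algorithm 1.** Set $V\leftarrow V_0$ and repeat the following.

1. If $V$ is not settled, ask an SMQ $(u,\sigma)$ for which no answer is shared by more than $(1-\beta)|V|$ tuples. Keep the tuples that agree with the teacher.
2. Otherwise, conjecture $S_V$. If it is accepted, return it. If the counterexample is $u$, remove all $\mathcal T$ with $u\in U_{\mathcal T}$.

Both steps are effective, since all answers are determined by the finite automaton with states $(\kappa_{\mathcal T}(u))_{\mathcal T\in V}$.

## 4 Correctness and Complexity

We must show that the conjectures are small. Fix a settled $V$. A tuple *dissents* on $(u,\tau)$ if $A_{\mathcal T}(u;\tau)\ne A(u;\tau)$. On each pair, fewer than $\beta|V|$ tuples dissent.

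**Claim 4.1.** *If $Y\subseteq U^*$ contains words with different rows, then there is a test $\tau$ whose answers $A(u;\tau)$, $u\in Y$, are all nonempty and not all equal.*

*Proof.* Take a test $(w,\sigma)$ that is not constant on $Y$, with $w$ shortest. If $w$ is empty, the answers are nonempty by Claim 3.1. Otherwise write $w=w'(\sigma',\gamma')$. The test $(w',\sigma')$ is constant on $Y$, so $uw\in U^*$ holds for all $u\in Y$ or for none. In the latter case all answers to $(w,\sigma)$ would be empty, and hence equal. So they are all nonempty. ∎

Let $X\subseteq U^*$ be a finite set of words with distinct rows. Split $X$ according to the answers to a test from Claim 4.1, and continue recursively until all parts are singletons. This gives a *discrimination tree* for $X$.

**Lemma 4.2.** *Every root-to-leaf path of this tree has fewer than $2R$ tests.*

*Proof.* Suppose a path begins with tests $\tau_1,\dots,\tau_{2R}$ and follows the answers $O_1,\dots,O_{2R}$. At its $j$-th node, choose a word $u_j$ with an answer $O'_j\ne O_j$. Both answers are nonempty, and
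$$A(u_j;\tau_j)=O_j',\qquad A(u_l;\tau_j)=O_j\quad(l>j).$$

There are $R(2R+1)\le3R^2$ pairs $(u_l,\tau_j)$ with $l\ge j$. By averaging, some $\mathcal T\in V$ dissents on fewer than $R$ of them. For each dissent delete the index $j$. The remaining set $J$ has more than $R$ elements, and $\mathcal T$ does not dissent on $(u_l,\tau_j)$ for any $l\ge j$ in $J$.

Let $\mathcal W$ be the real vector space spanned by the functions of $u$ that depend on at most $m-1$ coordinates of $\kappa_{\mathcal T}(u)$. Then
$$\dim\mathcal W\le\sum_{i=1}^m \frac N{n_i+1}\le R .$$
We construct $p_j\in\mathcal W$ that is zero whenever $A_{\mathcal T}(u;\tau_j)=O_j$ and nonzero whenever $A_{\mathcal T}(u;\tau_j)=O'_j$.

Write $\tau_j=(w,\sigma)$, and let $c_\gamma(u)$ count the indices $i$ such that $T_i$ generates $uw(\sigma,\gamma)$. This is a sum of functions of single coordinates. Hence every polynomial in $c_\gamma$ of degree at most $m-1$ lies in $\mathcal W$. Moreover, $A_{\mathcal T}(u;\tau_j)=\{\gamma:c_\gamma(u)>0\}$. Since the $T_i$ are deterministic, $\sum_\gamma c_\gamma(u)\le m$.

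- If there is $\gamma\in O'_j\setminus O_j$, take $p_j=c_\gamma$. Its degree is $1\le m-1$.
- Otherwise $\emptyset\ne O'_j\subsetneq O_j$, so $|O_j|\ge2$. Choose $\gamma\in O_j\setminus O'_j$. The answer $O_j$ forces $1\le c_\gamma\le m-1$, while the answer $O_j'$ forces $c_\gamma=0$. Take $p_j=\prod_{h=1}^{m-1}(c_\gamma-h)$.

The matrix $(p_j(u_l))_{l,j\in J}$ is triangular with nonzero diagonal. So $\mathcal W$ contains more than $R$ linearly independent functions, a contradiction. ∎

**Lemma 4.3.** *There are fewer than $2N$ distinct rows.*

*Proof.* Otherwise take a discrimination tree for a set $X$ of $2N$ words. Say that $\mathcal T$ *respects* $u\in X$ if it does not dissent on $(u,\tau)$ for any test $\tau$ on the path to $u$. By Lemma 4.2 and $2R\beta=1/2$, each $u$ is respected by more than half of $V$. So some $\mathcal T$ respects more than $N$ words.

Any two of these words receive different answers from $\mathcal T$ on the test where their paths separate. They therefore have different configurations. But there are at most $N$ configurations. ∎

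**Theorem 4.4.** *For $m\ge2$, Algorithm 1 is a $(Q,s)$-learner with*
$$Q=1+4R\sum_{i=1}^m n_i\big(|\Sigma|\ln n_i+\ln|\Gamma|\big),\qquad s=2N|\Gamma| .$$
*For fixed $m$ and alphabets, $Q=O(D\log n_1)$ and $s=O(P)$.*

*Proof.* A tuple representing the target is never removed. Step 1 leaves at most $(1-\beta)|V|$ tuples. A counterexample in step 2 belongs to $U^*$, so it removes more than half of $V$. Thus at most $\beta^{-1}\ln|V_0|$ queries precede acceptance, where $|V_0|=\prod_i n_i^{n_i|\Sigma|}|\Gamma|^{n_i}$. The size bound follows from Claim 3.1 and Lemma 4.3. ∎

These bounds depend on neither the incompatibility nor the counterexample length. Algorithm 1 is not time-efficient, but a standard reduction gives time polynomial in $N$.

**Proposition 4.5.** *A transducer contained in $U_{\mathcal T}$ can be learned in time polynomial in $N$, $|\Sigma|$, $|\Gamma|$ and the length of the longest counterexample.*

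## 5 Lower Bounds

From now on $\Sigma=\Gamma=\{0,1\}$. In both constructions the boxes imitate an ideal specification that has no small implementation.

### 5.1 Imitating a Specification

A *program of width $W$* reads $v\in\{0,1\}^L$ once from left to right and outputs a bit $f(v)$. It has at most $W$ states at each position, and its transitions may depend on the position. Let $T_f$ be a transducer that emits $f(v)$ at step $L$, where $v$ consists of the first $L$ inputs, and emits 0 at all other steps.

Let $F$ map $\{0,1\}^L$ to nonempty subsets of $\{0,1\}$. The language $U_F$ allows the outputs $F(v)$ at step $L$ and only 0 elsewhere. The union of $T_{f_1},\dots,T_{f_m}$ is $U_F$ for $F(v)=\{f_1(v),\dots,f_m(v)\}$.

**Claim 5.1.** *If $f$ has a program of width $W\ge3$, then $WL$ states suffice for $T_f$. Every $U_F$ has incompatibility 1. If each $T_{f_i}$ has at most $n_i$ states, their union has rank at most $P$.*

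We say that $F^*$ *defeats size $s$* if every concrete transducer with at most $s$ states emits, at step $L$ of some input $v$, a bit outside $F^*(v)$.

**Lemma 5.2.** *Let $F^*$ defeat size $s$. One can fix a teacher for each $U_F$ so that the following hold for all $Q$.*

1. *For every deterministic learner there is a set $Z$ of at most $Q$ words such that, whenever $F$ and $F^*$ agree on $Z$, the run on $U_F$ is not $(Q,s)$-successful.*
2. *Suppose $F$ is random and $\Pr[F(v)\ne F^*(v)]\le p$ for every $v$. Then every randomized learner is $(Q,s)$-successful with probability at most $Qp$ for some $F$ in the support.*

*Proof.* To each SMQ and each conjecture with at most $s$ states we attach an *ideal reply* and a word $v$. The reply will be valid for $U_F$ whenever $F(v)=F^*(v)$.

For an SMQ, take any reply valid for $U_{F^*}$. Let $v$ be its first $L$ inputs, padded arbitrarily if there are fewer. For a conjecture, fix a concrete transducer obtained from it, and take $v$ on which that transducer violates $F^*$. The ideal reply is the resulting counterexample of length $L$.

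The teacher for $U_F$ gives the ideal reply whenever it is defined and valid, and any valid reply otherwise.

Run a deterministic learner on ideal replies for at most $Q$ queries, stopping if it submits a conjecture with more than $s$ states. Let $Z$ be the set of attached words. If $F$ agrees with $F^*$ on $Z$, the real run begins in the same way. No ideal reply accepts, which proves (1).

For (2), fix the learner's coins. Then $Z$ does not depend on $F$, and $F$ disagrees with $F^*$ on $Z$ with probability at most $Qp$. Now average over the coins. ∎

### 5.2 The Number of Queries

**Theorem 5.3.** *Let $m\ge2$, $n_1\ge2$ and $s\ge1$. Put $\lambda=768\,m\lceil\log n_1\rceil(\lfloor\log s\rfloor+1)$, and assume $n_m\ge\lambda$. Every $(Q,s)$-learner has*
$$Q>D/\lambda^m .$$
*Every randomized learner is $(Q,s)$-successful with probability at most $Q\lambda^{m-1}/(n_1\cdots n_{m-1})$ for some target and teacher. Both statements hold even if only targets of incompatibility 1 are allowed.*

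*Proof.* Put $k=\lfloor\log s\rfloor+1$, $r=m\lceil\log n_1\rceil$ and $L=3kr$, so that $\lambda=2^8L$. For $i<m$, let $d_i$ be the largest integer with $2^{d_i+7}L\le n_i$. Then $d_i\ge1$ and $n_i/\lambda<2^{d_i}<n_1$. With $d=d_1+\dots+d_{m-1}$ we have
$$D/\lambda^m<2^{d+d_1}<2^r. \tag{1}$$

*The ideal specification.* Write $v=x_1y_1z_1\cdots x_ry_rz_r$ with $x_j,y_j,z_j\in\mathbb F_2^k$. Say that $v$ has *type* $b\in\{0,1\}$ if $z_j\ne0$ and $x_j+y_j=bz_j$ for all $j$. A word has at most one type. Let $F^*(v)=\{b\}$ if $v$ has type $b$, and $F^*(v)=\{0,1\}$ if it has no type.

Consider a concrete transducer with at most $s<2^k$ states and initial state $q_0$. Given $q_{j-1}$, choose $x_j\ne x'_j$ that lead from $q_{j-1}$ to the same state. Put $z_j=x_j+x_j'$. The blocks $x_jx_jz_j$ and $x'_jx_jz_j$ then lead to the same state $q_j$. Concatenating the blocks of the first kind gives a word of type 0, and concatenating those of the second kind gives a word of type 1. Both words end in $q_r$, so $F^*$ defeats size $s$.

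*The boxes.* Choose vectors $a_1,\dots,a_r\in\mathbb F_2^k$ and matrices $H_i\in\mathbb F_2^{d_i\times k}$, $i<m$, independently and uniformly. Let $g(v)=1$ iff $\langle a_j,x_j+y_j\rangle=1$ for some $j$. Say that $v$ *passes check $i$* if, for all $j$,
$$z_j\neq0\quad\text{and}\quad H_i\big(x_j+y_j+g(v)z_j\big)=0 .$$
Let $f_m=g$. For $i<m$, let $f_i(v)=g(v)$ if $v$ passes check $i$, and $f_i(v)=1-g(v)$ otherwise. Thus $F(v)=\{g(v)\}$ if $v$ passes all checks, and $F(v)=\{0,1\}$ otherwise.

A program for $g$ stores two bits: the current parity, and whether an earlier block had parity 1. A program for $f_i$, $i<m$, also has a $d_i$-bit register, which it resets in each block. The register holds $H_i(x_j+y_j)$ after $y_j$ and $H_i(x_j+y_j+z_j)$ after $z_j$. Two bits record, for each of these two values, whether it has ever been nonzero. Two more bits check that every $z_j$ is nonzero. The width is therefore at most $2^{d_i+6}$. By Claim 5.1, all boxes meet their size bounds.

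*The error.* Fix $v$.

- If $v$ has type 0, then $g(v)=0$ and all checks pass, so $F(v)=F^*(v)$.
- If $v$ has type 1, then $g(v)=1$ with probability $1-2^{-r}$. In that event all checks pass and $F(v)=F^*(v)$.
- If $v$ has no type, fix any values of the $a_j$. Either some $z_j$ is zero or some $x_j+y_j+g(v)z_j$ is nonzero. So all checks pass with probability at most $2^{-d}$ over the $H_i$. Otherwise $F(v)=F^*(v)$.

The error probability is at most $2^{-d}$ in every case. Lemma 5.2(2) now gives the randomized statement.

*Repairing the errors.* Fix a deterministic learner, and take $Z$ from Lemma 5.2(1) for $2^{d+d_1}$ queries. By (1) and a union bound, we can fix the $a_j$ so that $g=1$ on all words of type 1 in $Z$. By averaging, we can then fix the $H_i$ so that the set $E$ of untyped words in $Z$ that pass all checks has size at most $2^{-d}|Z|\le2^{d_1}$.

Flip the value of $f_1$ on $E$. On these words $f_1$ now differs from $f_m$, so the new $F$ agrees with $F^*$ on all of $Z$.

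The new program for $f_1$ remembers its input exactly as long as that input is a prefix of a word in $E$. Afterwards it continues in the corresponding state of the old program. Its width is at most $2^{d_1+6}+|E|\le2^{d_1+7}$, so the first box still has at most $n_1$ states. On this target the learner is not $(2^{d+d_1},s)$-successful, and (1) completes the proof. ∎

### 5.3 The Size of Conjectures

In the preceding construction one box performs no check. To obtain the full product $P$, we let every box check its own part of the input.

**Theorem 5.4.** *Let $m\ge2$, $n_1\ge2$, and let $t\ge1$ be an integer. Put $\mu=192\,m^2t^2\lceil\log n_1\rceil$, and assume $n_m\ge\mu$. For every randomized learner and every $Q$, there are a target of incompatibility 1 and a teacher for which the run is $(Q,P/\mu^m)$-successful with probability at most $Q2^{-t}$.*

*Proof.* Let $k_i$ be the largest integer with $2^{k_i}\mu/2\le n_i$, and put $K=\sum_ik_i$. Then $k_i\ge1$ and $2^K>P/\mu^m$. Put $r=mt$ and
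$$L=2Kr+1\le3m^2t\lceil\log n_1\rceil .$$

*The ideal specification.* Write $v=x_1y_1\cdots x_ry_re$ with $x_j,y_j\in\mathbb F_2^K$ and $e\in\{0,1\}$. Divide the $K$ coordinates into *tracks* of sizes $k_1,\dots,k_m$. Let $\Delta_i$ count the indices $j$ for which $x_j$ and $y_j$ differ on track $i$. The last bit selects one of the groups $G_0=\{1\}$ and $G_1=\{2,\dots,m\}$. Define
$$F^*(v)=\begin{cases}\{0\}&\text{if }\Delta_i=0\text{ for all }i\in G_e,\\ \{0,1\}&\text{if }0<\Delta_i<t\text{ for some }i\in G_e,\\ \{1\}&\text{otherwise.}\end{cases}$$

Consider a concrete transducer with fewer than $2^K$ states and initial state $q_0$. As before, choose successively $x_j\ne x'_j$ such that $x_jx_j$ and $x_j'x_j$ lead from $q_{j-1}$ to the same state $q_j$. For $J\subseteq[r]$, let $v_J$ use the block $x'_jx_j$ for $j\in J$ and the block $x_jx_j$ otherwise. All words $v_J$ end in $q_r$.

Start with $J=[r]$. While some track has $0<\Delta_i<t$ in $v_J$, remove from $J$ the indices counted by $\Delta_i$. That count then stays zero, so each track is treated at most once. At most $m(t-1)<r$ indices are removed. Hence the final $J$ is nonempty, every count is zero or at least $t$, and some count is at least $t$.

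Choose $e$ so that $G_e$ contains a track of the latter kind. Then $F^*(v_Je)=\{1\}$ and $F^*(v_\emptyset e)=\{0\}$, but the transducer gives the same final output on both words. So $F^*$ defeats size $P/\mu^m$.

*The boxes.* Choose $a_1,\dots,a_r\in\mathbb F_2^K$ independently and uniformly. Let $\pi_e$ set the tracks outside $G_e$ to zero. Let $g(v)=1$ iff $\langle a_j,\pi_e(x_j+y_j)\rangle=1$ for some $j$. Define
$$f_i(v)=\begin{cases}1-g(v)&\text{if }i\in G_e\text{ and }0<\Delta_i<t,\\ g(v)&\text{otherwise.}\end{cases}$$

A program for $f_i$ compares track $i$ using $k_i$ bits and counts $\Delta_i$ up to $t$. It computes $g$ using two bits for each possible value of $e$. Its width is at most $16(t+1)2^{k_i}\le32t\,2^{k_i}$. So box $i$ has at most $32t\,2^{k_i}L\le2^{k_i}\mu/2\le n_i$ states.

*The error.* In the first case of the definition of $F^*$, every box outputs 0. In the second, some box in $G_e$ outputs $1-g(v)$, while the boxes in the nonempty group $G_{1-e}$ output $g(v)$. Neither case produces an error.

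In the third case every box outputs $g(v)$, and at least $t$ of the vectors $\pi_e(x_j+y_j)$ are nonzero. So $g(v)=0$ with probability at most $2^{-t}$. Lemma 5.2(2) completes the proof. ∎

### 5.4 Consequences

**Corollary 5.5.** *Fix $m\ge2$. The following hold for sufficiently large $n_1$, even for targets of incompatibility 1.*

1. *Fix $c\ge1$ and assume $n_m\ge\log^4n_1$. Every $(Q,s)$-learner with $Q,s\le n_1^c$ has*
$$Q=\Omega(D/\log^{2m}n_1)\quad\text{and}\quad s=\Omega(P/\log^{3m}n_1).$$
2. *Let all $n_i=n$, fix $0<\varepsilon<1$, and put $\delta=\varepsilon/(3m)$. Every $(Q,s)$-learner with $\min(Q,s)\le n^{m-\varepsilon}$ has $\max(Q,s)>2^{n^\delta}$.*

The next bound also allows $m$ to grow. We assume that conjectures are written explicitly, at a cost of at least one step per state.

**Corollary 5.6.** *Let $m,n\ge2$, let all $n_i=n$, and assume $n\ge\nu:=768\,m^4\lceil\log n\rceil^3$. For every randomized learner there are a target of incompatibility 1 and a teacher with the following property. With probability at least $1/2$, every conjecture submitted in the first $(n/\nu)^m$ steps is rejected with a counterexample of length $O(m^3\log^2n)$.*

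In particular, no learner keeps its running time below $f(m)(n\ell)^{O(1)}$, for any function $f$. Here $\ell\ge1$ bounds the lengths of the counterexamples to its conjectures so far.

## 6 Discussion

For unions of black boxes, the incompatibility measure can be dropped from the guarantee of [5] (Proposition 4.5). The product of the sizes cannot be replaced by a polynomial in their sum, even at incompatibility 1. The obstacle is the need to express conjectures as small transducers. With $\beta=1/2$ and no limit on conjecture size, Algorithm 1 uses at most $1+\log|V_0|$ queries, which is nearly linear in $\sum_i n_i$.

Our bounds also limit improvements stated in terms of the rank $\rho$. Take $m=2$ and $n_2=\lceil\log^4n_1\rceil$. By Claim 5.1 and Theorem 5.3, deterministic learners with polynomial-size conjectures need $\tilde\Omega(\rho^2)$ queries on targets of rank at most $\rho$ and incompatibility 1. The bound stated in [5] is cubic in $\rho$.

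Two questions remain open. For randomized learners, our bounds determine the conjecture size but leave the number of queries between $\tilde\Omega(D/n_1)$ and $\tilde O(D)$. We also do not know whether $\tilde O(D)$ queries can be achieved in time polynomial in $P$ and the counterexample length.

## A Omitted Proofs

**Proof of Claim 3.1.** The two equivalences in (1) hold for $U_{\mathcal T}$ and $A_{\mathcal T}$, because the transducers are complete. For each $(u,\sigma)$, more than half of the tuples have $A_{\mathcal T}(u,\sigma)=A(u,\sigma)$. So the equivalences also hold for $U^*$ and $A$.

For (2), the row of $u$ is determined by $(\kappa_{\mathcal T}(u))_{\mathcal T\in V}$. Hence there are finitely many rows, and they can be computed by minimizing this finite automaton.

The states of $S_V$ are pairs of a row and an output letter, labeled by that letter. The initial state pairs the row of the empty word with any letter. On input $\sigma$, a state with the row of $u$ computes $\gamma=\min A(u,\sigma)$ and moves to the row of $u(\sigma,\gamma)$, paired with $\gamma$. Both $\gamma$ and the new row depend only on $\sigma$ and the old row. By (1) and induction, every generated bi-word lies in $U^*$. ∎

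**Proof of Proposition 4.5.** Let $T_{\min}$ respond to history $u$ and input $\sigma$ with $\min A_{\mathcal T}(u,\sigma)$. It is contained in $U_{\mathcal T}$. It only needs to store the configuration and the last output, so $N|\Gamma|$ states suffice. We fix its initial label arbitrarily.

Angluin's algorithm [1], in its standard form for Moore machines, learns a machine from output and equivalence queries. Its time is polynomial in the number of states, the alphabet sizes and the longest counterexample. Run it on $T_{\min}$.

An output query $v$ is answered by $|v|$ SMQs. For an equivalence query, submit the hypothesis as a conjecture, and stop if it is accepted. Otherwise the counterexample is not generated by $T_{\min}$. Its first output that differs from $T_{\min}$ gives a counterexample to equivalence. ∎

**Proof of Claim 5.1.** The transducer $T_f$ needs an initial state and at most $W$ states for each of the steps $1,\dots,L-1$. It also needs one state labeled 1 and a sink labeled 0. The total is $W(L-1)+3\le WL$.

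In $U_F$, the outputs allowed at a step form a nonempty set that depends only on the inputs. So an SMQ formed from unions of allowed outputs never has an empty answer, and the incompatibility is 1.

If $U_F$ is the union of the $T_{f_i}$, this allowed set consists of the labels of the states that the boxes reach on those inputs. Thus the continuations of a bi-word in $U_F$ are determined by the $m$ states reached on its input. The relation defining the rank is therefore an equivalence with at most $P$ classes. ∎

**Proof of Corollary 5.5.** For (1), apply Theorem 5.3 with size bound $n_1^c$, and Theorem 5.4 with $t=\lceil c\log n_1\rceil+1$. Then $\lambda=O(\log^2n_1)$ and $\mu=O(\log^3n_1)$, both at most $n_m$ for large $n_1$. Also $Q2^{-t}\le1/2$. Hence $Q>D/\lambda^m$ and $s>P/\mu^m$.

For (2), suppose $Q,s\le2^{n^\delta}$. Apply Theorem 5.3 with size bound $2^{n^\delta}$, and Theorem 5.4 with $t=\lceil n^\delta\rceil+1$. Then $\lambda,\mu=O(n^{2\delta}\log n)$, so both are less than $n^{\varepsilon/m}$ for large $n$. Hence both $Q$ and $s$ exceed $n^{m-\varepsilon}$. ∎

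**Proof of Corollary 5.6.** Use the construction of Theorem 5.4 with $t=m\lceil\log n\rceil+1$. Then $\mu\le\nu$ and $L\le6m^3\lceil\log n\rceil^2$.

Stop the learner after $(n/\nu)^m$ steps. It has asked at most $n^m\le2^{t-1}$ queries, and its conjectures have at most $P/\mu^m$ states. As in Lemma 5.2(2), for some target all replies are ideal with probability at least $1/2$. Each ideal reply to a conjecture is a counterexample of length $L$. ∎
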